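# On the complexity of constrained optimization with derivatives of the Lagrangian: a half-order law for randomized algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear programming codes evaluate the whole constraint Jacobian, but they usually see second derivatives only through the Lagrangian. We determine the worst-case value of such information, at every order. The problems have smooth equality constraints over a known polytope and satisfy a uniform condition that excludes restoration failure. One evaluation gives the derivatives of the constraints up to order $q\ge1$, and those of one Lagrangian up to order $p\ge q$. For small Euclidean optimality and feasibility tolerances with $\epsilon_f\ge\epsilon_o^{(p+1)/p}$, the best dimension-independent bound on the number of evaluations is
$$\Theta\big(\epsilon_o^{-(p+1)/p}+\epsilon_o^{-1}(\epsilon_o\epsilon_f)^{-1/(2q+1)}\big).$$
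An inexact restoration method attains it. The lower bound holds for randomized algorithms, in polynomial dimension, even with polynomially many parallel evaluations per iteration. At equal tolerances, the exponent is that of unconstrained optimization with derivatives of order $\min\{p,q+\frac12\}$.

**Key words.** complexity, constrained optimization, inexact restoration, lower bounds, randomized algorithms, high-order methods

**AMS subject classifications.** 68Q25, 90C30, 90C60

## 1. Introduction

Bueno and Martínez [4] asked whether practical methods for constrained optimization can match the complexity of unconstrained ones. For a first-order inexact restoration (IR) method they obtained the bound $O(\epsilon_f^{-1}+\epsilon_o^{-2})$, where $\epsilon_f$ and $\epsilon_o$ are the feasibility and optimality tolerances. They did not assume linear independence of the active constraints. Instead, their algorithm stops if restoration fails.

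Without constraints, derivatives of order $p$ reduce the complexity to $\Theta(\epsilon^{-(p+1)/p})$ [2, 5]. With constraints, one must say which derivatives are available. Newton-type IR, sequential quadratic programming (SQP), interior-point and augmented Lagrangian methods use the Jacobian and one linear combination of the constraint Hessians at a time.

Several upper bounds are known. Two-phase methods with short steps were analyzed in [1, 6, 7]. The bound in [7], for scaled KKT conditions, is $O(\epsilon_f^{-1/p}\epsilon_o^{-(p+1)/p})$. A barrier method finds Fritz John points in $O(\epsilon^{-7/4})$ iterations [12]. Second-order methods for equality constraints are studied in [9, 10], and first-order unconstrained rates extend to inequalities under linear independence [13]. Composite methods reach the order $\epsilon^{-(p+1)/p}$ by using a Taylor model of every component [8].

On the negative side, a known polytope prevents deterministic first-order acceleration, an obstruction that disappears when higher derivatives are evaluated [11]. Randomized lower bounds with full Hessians are available for minimax problems [19]. These results do not settle whether derivatives of the Lagrangian suffice for the unconstrained rate.

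We prove that, in general, they do not. Consider problems on a known polytope, with bounded derivatives, for which restoration cannot fail. Let $q$ be the order available for the constraints and $p\ge q$ the order available for the Lagrangian. For small tolerances with $\epsilon_f\ge\epsilon_o^{(p+1)/p}$, the optimal dimension-independent number of evaluations has the order of
$$\mathcal N=\epsilon_o^{-(p+1)/p}+\epsilon_o^{-1}(\epsilon_o\epsilon_f)^{-1/(2q+1)}.\tag{1.1}$$
At equal tolerances this gives the following rates.

| Information | Evaluations |
|---|---|
| first derivatives | $\epsilon^{-2}$ |
| Jacobian, and Lagrangian to any order $p\ge2$ | $\epsilon^{-5/3}$ |
| all second derivatives | $\epsilon^{-3/2}$ |
| all second derivatives, and Lagrangian to any order $p\ge3$ | $\epsilon^{-7/5}$ |

All the additional derivatives of the Lagrangian are therefore worth half an order. As in [4], the cost of subproblems is not counted. The dimension of the hard problems grows polynomially with $1/\epsilon_o$.

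The main difficulty is randomization. Lower bounds usually hide directions inside functions that are flat near the origin [5]. The steps in our construction are too short for smooth flat functions, so the directions must be hidden in polynomials. But a single Lagrangian Hessian with a random multiplier can expose every direction of a low-rank quadratic map.

We therefore mask the polynomials with small Gaussian tensors and show that adaptive queries uncover them only at a bounded speed. The proof combines the second-moment method for spiked tensors [16] with truncated likelihood ratios, which were used for adaptive matrix queries in [17]. Chains of hidden directions come from [5], and joining inner chains by outer gates follows [14, 19].

Section 2 contains the upper bounds, including one that is valid for all feasibility tolerances. Section 3 constructs the hard problems, and section 4 proves the lower bound. Section 5 lists open questions.

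**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced multilinear operator norm. $P_S$ and $N_S$ denote the projection onto a convex set $S$ and its normal cone. The Jacobian of $h$ is $\nabla h^T$, and $\mathcal L(x,\lambda)=f(x)+\lambda^Th(x)$.

## 2. Inexact restoration algorithm

We study the problem
$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad x\in\Omega,\tag{2.1}$$
where $\Omega\subset\mathbb R^n$ is a known nonempty compact polytope, and $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^{p+1}$.

Let $L\ge1$ and $0<\delta\le1$. The problem belongs to $\mathcal P(p,L,\delta)$ if $f$, $h$ and their derivatives up to order $p+1$ have norm at most $L$ on $\Omega$, and
$$\|P_\Omega(x-\nabla h(x)h(x))-x\|\ge\delta\|h(x)\|\quad\text{for all }x\in\Omega.\tag{2.2}$$
Restoration failure in [4, (2.29)] exhibits a point that violates an inequality of this form.

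We use the stopping criterion of [4], which comes from the approximate gradient projection condition [15]. Let $\mathcal T(x)=\{x'\in\Omega:\nabla h(x)^T(x'-x)=0\}$. Given $\epsilon_o,\epsilon_f\in(0,1)$, we seek $x\in\Omega$ with
$$\|h(x)\|\le\epsilon_f,\qquad\|P_{\mathcal T(x)}(x-\nabla f(x))-x\|\le\epsilon_o.\tag{2.3}$$
Projections are nonexpansive and $\nabla h(x)\lambda+N_\Omega(x)\subset N_{\mathcal T(x)}(x)$. Hence the second inequality holds whenever, for some $\lambda$,
$$\operatorname{dist}(-\nabla_x\mathcal L(x,\lambda),N_\Omega(x))\le\epsilon_o.\tag{2.4}$$

Fix integers $1\le q\le p$. An *evaluation* at $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ returns the Taylor polynomials at $x$ of $f$ and $\mathcal L(\cdot,\lambda)$ of degree $p$, and that of $h$ of degree $q$. In this section, constants depend only on $p$, $L$ and $\delta$.

**Algorithm 2.1.**

**Step 0 (Initialization).** Take $y\in\Omega$ and a sufficiently small constant $\theta\in(0,1)$. Set
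$$\rho=4L/\delta,\qquad\nu=\epsilon_f/(2\rho),\qquad r=\theta\min\{\epsilon_o^{1/p},(\epsilon_o\nu)^{1/(2q+1)}\}.$$

**Step 1 (Restoration).** While $\|h(y)\|>\rho\nu$, compute $\pi=P_\Omega(y-\nabla h(y)h(y))-y$ and replace $y$ by $y+\pi/(2L^2)$.

**Step 2 (Optimization).** Set $\lambda=h(y)/\nu$. Let $\Lambda$ and $U$ be the Taylor polynomials at $y$ of $\mathcal L(\cdot,\lambda)-\mathcal L(y,\lambda)$ and $h-h(y)$, of degrees $p$ and $q$ respectively. Let $x$ minimize
$$\Lambda(x)+\frac{\|U(x)\|^2}{\nu}+\frac{\epsilon_o}{4r}\|x-y\|^2\quad\text{subject to } x\in\Omega,\ \|x-y\|\le r.\tag{2.5}$$

**Step 3 (Test).** If $\|x-y\|<r$ and $\|U(x)\|^2<\nu\epsilon_or$, return $x$. Otherwise set $y\leftarrow x$ and go to Step 1.

*Remark.* For $(q,p)=(1,2)$, (2.5) is a quadratic trust-region subproblem related to stabilized SQP [18].

**Theorem 2.1.** *If the problem belongs to $\mathcal P(p,L,\delta)$ and $\epsilon_f\ge\epsilon_o^{(q+1)/q}$, then Algorithm 2.1 returns a point satisfying (2.3) after $O(\mathcal N)$ evaluations.*

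*Proof.* The condition on the tolerances gives $r\le\theta\epsilon_f^{1/(q+1)}$, and therefore
$$r^{q+1}\le\theta\epsilon_f,\qquad\epsilon_or\le\theta\epsilon_f.\tag{2.6}$$
Put $c=\|h\|^2/2$ and $\Phi=f+c/\nu$.

The gradient of $c$ is $2L^2$-Lipschitz on $\Omega$, and $\nabla c(y)^T\pi\le-\|\pi\|^2$. A restoration step thus reduces $c$ by at least $\|\pi\|^2/(4L^2)$ and increases $f$ by at most $\|\pi\|/(2L)$. By (2.2), $\|\pi\|\ge\delta\|h(y)\|\ge4L\nu$. So the step reduces $c$ by a fixed factor and reduces $\Phi$ by at least $2\nu$. In particular, the first restoration takes $O(\log(1/\nu))$ steps and ends with $\Phi=O(1)$.

In Step 2,
$$\Phi(x)-\Phi(y)=\mathcal L(x,\lambda)-\mathcal L(y,\lambda)+\|h(x)-h(y)\|^2/(2\nu).$$
We have $\|\lambda\|\le\rho$, and the minimum of (2.5) is nonpositive. Taylor's theorem and $(a+b)^2\le\frac32a^2+3b^2$ give
$$\Phi(x)-\Phi(y)\le-\frac{\|U(x)\|^2}{4\nu}-\frac{\epsilon_o}{4r}\|x-y\|^2+O\Big(r^{p+1}+\frac{r^{2q+2}}\nu\Big).$$
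The last term is $O(\theta\epsilon_or)$. For small $\theta$, every optimization step that does not terminate reduces $\Phi$ by at least $\epsilon_or/8$. Since $\Phi\ge-L$, the number of evaluations is $O(1/\nu+1/(\epsilon_or))$. This is $O(\mathcal N)$ by (2.6).

At termination the ball constraint is inactive. With the multiplier $\lambda+2U(x)/\nu$, the optimality condition of (2.5) bounds the distance in (2.4) by
$$\epsilon_o/2+O\big(r^p+r^q\sqrt{\epsilon_or/\nu}\big)=\epsilon_o/2+O(\theta\epsilon_o).$$
Moreover, $\|h(x)\|\le\epsilon_f/2+\sqrt{\nu\epsilon_or}+Lr^{q+1}$. By (2.6), both parts of (2.3) hold for small $\theta$. ∎

Smaller feasibility tolerances cost only an additional logarithm. To show this, we follow a composite Taylor method, as in [8], by nested perturbations of the kind used in [3].

**Theorem 2.2.** *On $\mathcal P(p,L,\delta)$, for all $\epsilon_o,\epsilon_f\in(0,1)$, a point satisfying (2.3) can be found with $O(\epsilon_o^{-(q+1)/q}+\log(1/\epsilon_f))$ evaluations.*

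*Proof.* Let $F=f+\rho\|h\|$ and $L'=L(1+\rho)$, with $\rho=4L/\delta$. Replacing $f$ and $h$ by their Taylor polynomials of degree $q$ at $y$ changes $F(x)$ by at most $L'\|x-y\|^{q+1}$. Set $R_j=2^{-j}R_0$, where $24L'R_0^q=\epsilon_o$. Stage $j=0,1,\dots$ works with
$$F_j(x)=F(x)+\sum_{i<j}6L'R_i^q\|x-x_i\|,$$
where $x_i$ is the last point of stage $i$. At the current point $y$, minimize the resulting model of $F_j$ over the points of $\Omega$ within distance $R_j$. Move if the model decreases by at least $2L'R_j^{q+1}$. Otherwise end the stage with $x_j=y$.

Each move reduces $F_j$ by at least $L'R_j^{q+1}$, and
$$F_j(x)\ge F_j(x_j)-3L'R_j^{q+1}\quad\text{if }x\in\Omega,\ \|x-x_j\|\le R_j.\tag{2.7}$$
Every later iterate $y$ satisfies $F_{j+1}(y)\le F_j(x_j)$. By (2.7), if it is within $R_j$ of $x_j$, then it is within $R_j/2$. Later steps have length at most $R_j/2$, so by induction all later iterates stay within $R_j/2$ of $x_j$. Consequently each stage after the first has at most $3\cdot2^{q+1}$ moves. The first has $O(\epsilon_o^{-(q+1)/q})$.

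The points $x_j$ converge to some $x_*$, with $\|x_j-x_*\|\le R_j/2$ and $F_j(x_*)\le F_j(x_j)$. The function $F_j-F$ is $(\epsilon_o/2)$-Lipschitz. Applying (2.7) at distance $R_j/2$ from $x_*$ and letting $j\to\infty$, we get $F'(x_*;v)\ge-\epsilon_o\|v\|/2$ for every direction $v$ feasible for $\Omega$.

Hence (2.4) holds at $x_*$, with tolerance $\epsilon_o/2$, for some subgradient $\lambda$ of $\rho\|\cdot\|$ at $h(x_*)$. If $h(x_*)\ne0$, the left side of (2.2) would be at most $(L+1)\|h(x_*)\|/\rho<\delta\|h(x_*)\|$. Thus $h(x_*)=0$ and $\|h(x_j)\|\le LR_j$.

Finally, $v=P_{\mathcal T(x_j)}(x_j-\nabla f(x_j))-x_j$ satisfies $\|v\|\le L$ and
$$\|v\|^2\le-\nabla_x\mathcal L(x_j,\lambda)^Tv\le-\nabla_x\mathcal L(x_*,\lambda)^T(x_j+v-x_*)+O(R_j)\le\tfrac12\epsilon_o\|v\|+O(R_j).$$
So $x_j$ satisfies (2.3) once $R_j$ is a small multiple of $\min\{\epsilon_f,\epsilon_o^2\}$. ∎

## 3. A family of hard problems

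From now on, constants depend only on $p$. The hard problem consists of $M$ chains separated by gates. Along a chain, a large variable forces a large multiplier, which in turn forces the next variable to be large. A shared budget limits how many variables can be large at once, and this keeps the multipliers bounded.

Fix positive integers $K\ge q+1$, $M$, $k$ and $D$, and put $d=kD$. Arrange the coordinates of $\mathbb R^d$ in $k$ rows of $D$ entries. A *key* is a unit vector with exactly one nonzero entry in each row, equal to $k^{-1/2}$. We write $\mathbf 1$ for a vector of any length whose entries all equal $k^{-1/2}$.

The *nodes* are the chain nodes $(j,i)$, with $0\le j<M$ and $1\le i\le2K$, and the gates $j=1,\dots,M$. They carry keys $u_{j,i}$ and $u_j$. The variables are the following:

- $y,w,e\in\mathbb R^m$, where $m=2KMd$, with one block in $\mathbb R^d$ per chain node;
- $t_1,\dots,t_M\in\mathbb R^d$;
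- scalars $\tau,z_0,\dots,z_{M-1}$.

Let $y_j$ collect the blocks of chain $j$. Choose a polyhedral norm $\|\cdot\|_\diamond$ on $\mathbb R^m$ with $\|v\|\le\|v\|_\diamond\le2\|v\|$. The polytope $\Omega_0$ is defined by
$$\begin{gathered}0\le y\le\mathbf 1,\qquad\mathbf 1^Ty_j\le4Kz_j,\qquad z\ge0,\qquad\textstyle\sum_jz_j\le1,\\
w\ge0,\qquad\|w\|_\diamond\le10\sqrt K,\qquad\|e\|_\diamond\le\tau\le30\sqrt K,\\
t_j\ge0,\qquad\text{each row of }t_j\text{ has sum at most }k^{-1/2}.\end{gathered}$$
It does not depend on the keys. On it, $\|y\|^2\le\mathbf 1^Ty\le4K$ and $\|t_j\|\le1$.

Fix three $C^\infty$ functions on $\mathbb R$:

- $\varphi$ takes values in $[0,1]$, equals $1$ on $(-\infty,2]$, and vanishes on $[4,\infty)$;
- $\chi$ vanishes on $(-\infty,1/2]$, equals $1$ on $[9/10,\infty)$, and has $0\le\chi'\le3$;
- $\psi$ is nondecreasing, vanishes on $(-\infty,1/4]$, and has $\psi,\psi'\ge1$ on $[1/2,1]$.

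Write
$$\hat y_{j,i}=u_{j,i}^Ty_{j,i},\qquad\hat\lambda_{j,i}=u_{j,i}^T\lambda_{j,i},\qquad\hat t_j=\varphi(\|t_j\|^2)\,u_j^Tt_j,\qquad\hat t_0=1.$$
The cutoff $\varphi$ equals $1$ near $\Omega_0$, and on $\Omega_0$ all $\hat y_{j,i}$ and $\hat t_j$ lie in $[0,1]$. With $A=500(q+1)$ and $\gamma_j=\chi(\hat t_j)(1-\chi(\hat t_{j+1}))$, define
$$f_0=8\sqrt K\,\tau-y^Tw-\sum_{j=0}^{M-1}\Big[\gamma_j\Big(AKz_j+\sum_{i=1}^{q+1}\hat y_{j,i}\Big)+7AK\,\psi(\hat t_{j+1})(1+\hat t_j)\Big].\tag{3.1}$$

The *links* are the following tuples of $q+2$ distinct nodes:
$$\begin{aligned}&\big((j,i),(j,i-1),\dots,(j,i-q),(j,i+1)\big),&&q<i<2K,\\&\big((j,i),(j,i-1),\dots,(j,i-q),\text{gate }j+1\big),&&K<i\le2K.\end{aligned}$$
Suppose each link carries a tensor $T$ of order $q+2$ on $\mathbb R^d$. Contract it with the blocks of $y$ or $t$ at its last $q+1$ nodes, and place the result in the block of its first node. The sum over the links is a polynomial map $g_T(y,t)\in\mathbb R^m$. The constraint function is
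$$h_0=w-g_T(y,t)-e.$$

When every tensor is the product of the keys of its nodes, we write $g$ for $g_T$. Its blocks vanish for $i\le q$, and otherwise
$$g_{j,i}=u_{j,i}\,\hat y_{j,i-1}\cdots\hat y_{j,i-q}\big([i<2K]\,\hat y_{j,i+1}+[i>K]\,\hat t_{j+1}\big),$$
where $[\cdot]$ is an indicator. On $\Omega_0$ we have $g\ge0$ and $\|g\|\le2\|y\|\le4\sqrt K$.

Put $\kappa=1/(40q)$. The first lemma says that approximate stationarity opens the last gate.

**Lemma 3.1.** *Let $\mathcal L_0=f_0+\lambda^T(w-g-e)$, with $\|\lambda\|\le24\sqrt K$. Suppose that a point of $\Omega_0$ satisfies*
$$\|w-g-e\|\le\kappa\sqrt K,\qquad-\nabla\mathcal L_0+v\in N_{\Omega_0},$$
*where the $(y,w,e,\tau)$ part of $v$ has norm at most $\kappa$ and the $(t,z)$ part has norm at most $\kappa K$. Then $\hat t_M\ge1-\kappa$.*

*Proof.* We repeatedly use $(\nabla\mathcal L_0-v)^T(x'-x)\ge0$ for comparison points $x'\in\Omega_0$.

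*Multipliers.* Put $a=w-g$. Comparing $(e,\tau)$ with $0$ gives $(8\sqrt K-2\kappa)\tau\le\lambda^Te$, so $7\sqrt K\|e\|\le\lambda^Te$. Comparing $w$ with $g$ gives $\lambda^Ta\le(\|y\|+\kappa)\|a\|\le3\sqrt K\|a\|$. Since $\|a-e\|\le\kappa\sqrt K$,
$$7\sqrt K(\|a\|-\kappa\sqrt K)\le3\sqrt K\|a\|+24\kappa K.$$
Thus $\|a\|\le8\kappa\sqrt K$ and $\|w\|<5\sqrt K$. The norm bound on $w$ is therefore inactive, so $\lambda-y-v_w\ge0$. In particular,
$$\hat\lambda_{j,i}\ge\hat y_{j,i}-\kappa\ge-\kappa.\tag{3.2}$$

*Gates.* We have $-\nabla_{t_j}\mathcal L_0=G_ju_j$ for a scalar $G_j$. Suppose that $G_j\ge K/4$. In any row where $t_j$ differs from $u_j$, the key coordinate can be increased, either alone or at the expense of another coordinate. The part of $v$ in that row then has norm at least $G_j/\sqrt{2k}$. The fraction of such rows is at most $32\kappa^2\le\kappa$. Hence
$$G_j\ge K/4\quad\Longrightarrow\quad\hat t_j\ge1-\kappa.\tag{3.3}$$

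The terms with $\gamma_{j-1}$ and $\gamma_j$ contribute at least $-6(A+1)K$ to $G_j$. By (3.2), the links contribute at least $-\kappa K$. The terms with $\psi$ contribute a nonnegative amount, which is at least $7AK$ if $\hat t_j\ge1/2$ or $\hat t_{j+1}\ge1/2$. In either case (3.3) applies. So there is $J\in\{0,\dots,M\}$ with $\hat t_j\ge1-\kappa$ for $j\le J$ and $\hat t_j<1/2$ for $j>J$.

Assume that $J<M$. Then $\gamma_J=1$, the other $\gamma_j$ vanish, and all their gradients vanish.

*Budget.* Compare $(y,z)$ with the point that has $y=0$ and $z_J=1$. The derivative of $g$ in the direction $y$ lies componentwise between $0$ and $(q+1)g$. We obtain
$$AK(1-z_J)\le y^Tw+(q+1)+(q+1)\|\lambda\|\|g\|+4\kappa K\le102(q+1)K.$$
Thus $z_J\ge3/4$.

Now fix every variable except $y_J$. Stationarity gives
$$-\nabla_{y_J}\mathcal L_0+v_{y_J}=\xi\mathbf 1+\mathbf n,$$
where $\mathbf n$ is normal to the box, $\xi\ge0$, and $\xi=0$ unless $\mathbf 1^Ty_J=4Kz_J$. Let $y^\circ$ be the part of $y_J$ outside the supports of the keys. If $\xi>0$, then $\mathbf 1^Ty^\circ\ge3K-2K=K$. On these coordinates $-\nabla_y\mathcal L_0=w=a$. Multiplying by $y^\circ$ and using $\mathbf n^Ty^\circ\ge0$ gives
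$$\xi\,\mathbf 1^Ty^\circ\le(\|a\|+\kappa)\|y^\circ\|\le9\kappa\sqrt{K\,\mathbf 1^Ty^\circ}.$$
Hence $\xi\le9\kappa$ in all cases.

*Chain.* We show by induction on $i$ that $\hat y_{J,i}\ge1-\kappa$. On the support of $u_{J,i}$, the entries of $-\nabla_y\mathcal L_0$ are those of $w$ plus a common number $F_i/\sqrt k$.

If $i\le q+1$, the objective contributes $1$ to $F_i$. If $i>q+1$, the link that ends at $(J,i)$ contributes at least $(1-2\kappa)(1-\kappa)^q$, by (3.2) and the induction hypothesis. The remaining links contribute at least $-2q\kappa$. Therefore
$$F_i-\xi\ge1-(3q+11)\kappa\ge1/2.$$
Each key coordinate below its upper bound thus requires an entry of $v$ of size at least $1/(2\sqrt k)$. The fraction of such coordinates is at most $4\kappa^2\le\kappa$, which completes the induction.

The $K$ links that end at gate $J+1$ now give $G_{J+1}\ge K(1-2\kappa)(1-\kappa)^q\ge K/4$. By (3.3), this contradicts $\hat t_{J+1}<1/2$. ∎

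We next scale the problem. Suppose that $\epsilon_f\ge\epsilon_o^{(p+1)/p}$. For a constant $C_0\ge1$ chosen below, put
$$\bar\epsilon_o=C_0\epsilon_o,\qquad\bar\epsilon_f=C_0^2\epsilon_f,\qquad s=(\bar\epsilon_o\bar\epsilon_f)^{1/(2q+1)},\qquad C_1=\sqrt{2q+2}.$$
Assume that $\bar\epsilon_f\le1/C_1$. Since $\bar\epsilon_f\ge\bar\epsilon_o^{(p+1)/p}$, we have $\bar\epsilon_o\le1$, $s\le1$ and $\bar\epsilon_f/(\bar\epsilon_os)\ge1$. Set
$$K=(q+1)\Big\lceil\frac{\bar\epsilon_f}{\bar\epsilon_os}\Big\rceil,\qquad\alpha=s^{q+1},\qquad\beta=\frac\alpha{\sqrt K},\qquad M=\Big\lfloor\frac1{\beta K}\Big\rfloor.$$
Substitution gives
$$\frac{\bar\epsilon_o}{C_1}\le\frac\beta s\le\bar\epsilon_o,\qquad\bar\epsilon_f\le\beta K\le C_1\bar\epsilon_f\le1,\qquad(Ks)^{p+1}\ge\bar\epsilon_f,\qquad KM\ge\frac1{2\bar\epsilon_os}.\tag{3.4}$$
The *scaled problem* has variables and functions
$$x=(sy,\ sw,\ \alpha e,\ \alpha\tau,\ Kst,\ Ksz),\qquad f=\beta f_0,\qquad h=\alpha h_0,$$
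and $\Omega$ is the image of $\Omega_0$. The origin is feasible.

Call the tensors *admissible* if each is within $\eta=c_1/(MK^{q+2})$ of the product of its keys, in operator norm. There are at most $3KM$ links, and every block of $(y,t)$ has norm at most $2\sqrt K$ on $\Omega_0$. We may therefore fix the constant $c_1\in(0,1)$ so that, for admissible tensors,
$$g_T-g\text{ and all its derivatives have norm at most }\kappa/(48\sqrt K)\text{ on }\Omega_0.\tag{3.5}$$

**Lemma 3.2.** *There is a constant $L_0$, independent of $C_0$, such that every scaled problem with admissible tensors belongs to $\mathcal P(p,L_0,1/10)$.*

*Proof.* We have $\|h\|=O(\alpha\sqrt K)=O(1)$, and the linear part of $h$ has bounded norm. Each block of $\alpha g$ is a key times a fixed polynomial in the numbers $s\hat y_{j,i},s\hat t_j\in[0,1]$. These are linear forms in $x$, of norms $1$ and $1/K$, on disjoint blocks.

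Apply a derivative of $\alpha g$ of positive order to unit vectors. Each block of the result is bounded by a constant times the sum of the absolute values of its forms at the first vector. Each $\hat y_{j,i}$ occurs in at most $q+1$ blocks, and each $\hat t_j$ in $K$ blocks. Summing squares bounds the derivative by a constant. The term $\alpha(g_T-g)$ is covered by (3.5), since it has degree $q+1$ and $\alpha s^{-i}\le1$ for $i\le q+1$.

The first term of $f$ is linear with coefficient $8$. The second has gradient $O(s^q)$ and Hessian $O(s^{q-1}/\sqrt K)$. Both have values $O(\beta K)$.

Each summand in (3.1) contributes $\beta K$ times a fixed smooth function of at most $q+4$ linear forms in $x/(Ks)$, with values in $[0,1]$. All these forms are orthonormal, and each occurs in at most two summands. The sum therefore has value $O(\beta KM)$, gradient $O(\beta K\sqrt M/(Ks))$, and derivative of order $i\ge2$ of size $O(\beta K(Ks)^{-i})$. By (3.4), $\beta KM\le1$ and $\beta K\le C_1\min\{1,(Ks)^{p+1}\}$. So all these quantities are bounded for $i\le p+1$.

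It remains to verify (2.2). On $\Omega_0$,
$$\|w-g_T\|_\diamond\le20\sqrt K.\tag{3.6}$$
Replacing $e$ by $w-g_T$, and raising $\tau$ only as needed, therefore stays in the polytope. In the scaled variables this is a displacement $(h,a)$ with $0\le a\le2\|h\|$.

The pair $(e,\tau)$ ranges over a separate factor of $\Omega$, on which $\nabla h\,h$ equals $(-h,0)$. The corresponding part $\pi$ of the projected step minimizes $-h^T\pi_e+\|\pi\|^2/2$. Comparison with $(h,a)/5$ shows that this minimum is at most $-\|h\|^2/10$. Hence $\|\pi\|\ge\|h\|/10$. ∎

**Lemma 3.3.** *If $C_0$ is large enough, every point that satisfies (2.3) for a scaled problem with admissible tensors has $\hat t_M>1/2$.*

*Proof.* Let $x^+=P_{\mathcal T(x)}(x-\nabla f(x))$. Then $\|x^+-x\|\le\epsilon_o$ and
$$\|h(x^+)\|\le\epsilon_f+L_0\epsilon_o^2=O(\epsilon_f).$$
By (3.4), $\|h_0\|=O(\sqrt K/C_0^2)$ at $x^+$. Because $\Omega$ is a polytope, there is $\lambda$ with
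$$-\nabla_x\mathcal L(x,\lambda)-(x^+-x)\in N_\Omega(x^+).$$

By (3.6), $\|e\|_\diamond<30\sqrt K$ at $x^+$. We can thus move $e$ slightly in the direction $\lambda$, while raising $\tau$ by at most twice that distance. This gives $\|\lambda\|\le16+3\epsilon_o\le24$. It follows that
$$\operatorname{dist}(-\nabla_x\mathcal L(x^+,\lambda),N_\Omega(x^+))=O(\epsilon_o).$$

In the unscaled variables the multiplier is $\sqrt K\lambda$. The residual is multiplied by at most $s/\beta$ in $(y,w,e,\tau)$ and by $Ks/\beta$ in $(t,z)$. Also $\epsilon_os/\beta\le C_1/C_0$. Together with (3.5), this shows that Lemma 3.1 applies at $x^+$ when $C_0$ is large. Finally, the values of $\hat t_M$ at $x$ and $x^+$ differ by at most $\epsilon_o/(Ks)\le\epsilon_o^2/(C_0\epsilon_f)\le1/C_0$. ∎

The first term of (1.1) needs only gates. The following is a version of the construction in [5] on a polytope.

**Lemma 3.4.** *Let $r=\bar\epsilon_o^{1/p}$ and $M=\lfloor r^{-(p+1)}\rfloor$. Keep only the variables $x=rt$ and their constraints, and set*
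$$h\equiv0,\qquad f=-r^{p+1}\sum_{j=0}^{M-1}\chi(\hat t_j)\,\hat t_{j+1}.$$
*For suitable $L_0$ and $C_0$, the conclusions of Lemmas 3.2 and 3.3 hold for this problem.*

*Proof.* The derivative bounds follow as for the sum in (3.1), and (2.2) is trivial. At $x^+$, the unscaled stationarity residual is $O(\epsilon_o/r^p)=O(1/C_0)$. The argument for (3.3) then applies with $K=1$. Since $G_{j+1}\ge\chi(\hat t_j)$, induction gives $\hat t_M\ge1-\kappa$ at $x^+$. Passing to $x$ changes $\hat t_M$ by at most $\epsilon_o/r\le1/C_0$. ∎

## 4. Complexity

Draw the keys independently and uniformly. The centered key $\tilde u=u-\mathbf 1/D$ has mean zero and norm at most one, and $\|u-\tilde u\|=D^{-1/2}$. Give each link the tensor
$$T=\bigotimes_{a\in\text{link}}\tilde u_a+\sigma Z,\tag{4.1}$$
where the tensors $Z$ are independent and have independent standard Gaussian entries. The centering is essential, since otherwise the query $\mathbf 1$ would be correlated with every key.

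We analyze a game that reveals more than the evaluations do. It has at most $N\ge2$ nodes, $N$ links and $N$ rounds. Each node has a positive integer *level*. Each link consists of $q+2$ distinct nodes whose levels differ by at most $q+1$.

In each round, the player names at most $2b$ vectors for every node. Let $P_\ell^a$ project onto the span of those named for node $a$ in rounds $1,\dots,\ell$. For each link put
$$\Pi_\ell=I-\bigotimes_{a\in\text{link}}(I-P^a_\ell),\qquad\Pi_0=0.$$
These are increasing orthogonal projectors for the Frobenius inner product. After round $\ell$, the player receives $\Pi_\ell T$ for every link, and all keys of level less than $(2\ell+1)(q+1)$.

**Lemma 4.1.** *Let $\sigma^{-2}=Bk$ with $B\ge1$, and let $k\ge(NB)^Cb\log(2b)$ for a sufficiently large constant $C$. For every strategy, with probability at least $7/8$,*
$$\|P^a_\ell\tilde u_a\|\le1/20\quad\text{for all }\ell\le N\text{ and all nodes }a\text{ of level at least }2\ell(q+1).$$

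*Proof.* Condition on the player's random choices. Put $R=2bN$, which bounds the rank of every $P_\ell^a$. We prove the claim with a smaller threshold $\omega$, chosen below. Let $E_\ell$ be the event that it holds through round $\ell$.

Fix $0\le\ell<N$ and a node $a_*$ of level at least $2(\ell+1)(q+1)$. We bound the probability of $E_\ell\cap H$, where
$$H=\{\|P^{a_*}_{\ell+1}\tilde u_{a_*}\|>\omega\}.$$
Condition on the keys of level less than $(2\ell+1)(q+1)$. Call the remaining nodes, except $a_*$, *free*. The assumption on levels has two consequences:

- (a) A link that contains $a_*$ has $q+1\ge2$ free nodes.
- (b) On $E_\ell$, every node $a$ of a link with a free node satisfies $\|P_\ell^a\tilde u_a\|\le\omega$.

Let $S$ be the collection of rank-one parts in (4.1). The new observation in round $j$ is $O_j=(\Pi_j-\Pi_{j-1})T$. Given the keys and the earlier observations, it is Gaussian with mean $(\Pi_j-\Pi_{j-1})S$ and covariance $\sigma^2(\Pi_j-\Pi_{j-1})$.

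*A reference experiment.* For each node, orthonormalize the named vectors in order of appearance. Let $\zeta$ assign to each free node $R$ numbers from a grid of mesh $\omega^3/\sqrt R$ in $[-1,1]$. There are at most $(3\sqrt R/\omega^3)^{NR}$ choices. Let $u^\zeta_{a,j}$ be the combination of the basis vectors available in round $j$ with these coefficients. The events
$$E^\zeta=E_\ell\cap\{\|P^a_\ell\tilde u_a-u^\zeta_{a,\ell}\|\le\omega^3\text{ for all free }a\}$$
cover $E_\ell$.

Fix $\zeta$ and define $S_j^\zeta$ link by link:

- with no free node, it equals $S$;
- with exactly one free node $a$, it is $S$ with $\tilde u_a$ replaced by $u^\zeta_{a,j}$;
- with two or more free nodes, it is zero.

In the reference experiment the keys and the strategy are unchanged, but $O_j$ has conditional mean $(\Pi_j-\Pi_{j-1})S_j^\zeta$ for $j\le\ell$. By (a), its observations are independent of the free keys and of $u_{a_*}$.

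The rows of a key are independent. For a unit vector $v$, Hoeffding's inequality gives $\Pr(|v^T\tilde u|>x)\le2e^{-kx^2/2}$. Using a $1/2$-net of the unit sphere in the range of $P_{\ell+1}^{a_*}$, we get
$$\Pr\nolimits_{\rm ref}(H)\le2\cdot5^Re^{-k\omega^2/8}.\tag{4.2}$$

*The second moment.* Let $U$ denote the free keys, and put $\Delta_j(U)=(\Pi_j-\Pi_{j-1})(S-S_j^\zeta)$. Given all keys, the likelihood ratio of the true observations with respect to the reference ones is
$$W_U=\prod_{j\le\ell}\exp\Big(\sigma^{-2}\big\langle\Delta_j,\ O_j-S_j^\zeta-\tfrac12\Delta_j\big\rangle\Big).$$
Let $U'$ be an independent copy of $U$, with the other keys unchanged. Then
$$W_UW_{U'}=W''e^X,\qquad X=\sigma^{-2}\sum_{j\le\ell}\langle\Delta_j(U),\Delta_j(U')\rangle.\tag{4.3}$$
Here $W''$ is the likelihood ratio for the shifts $\Delta_j(U)+\Delta_j(U')$. Given the keys, each shift is determined by earlier observations, so $W''$ has reference mean one.

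Suppose that $E^\zeta$ holds for both copies, and put $\mu=\max_{a\text{ free}}|\tilde u_a^T\tilde u_a'|$. Links with no free node do not contribute to $X$. For any other link, $S-S_j^\zeta=\bigotimes_av_a$. Here $v_a=\tilde u_a$, except that $v_a=\tilde u_a-u^\zeta_{a,j}$ when $a$ is the only free node. For $i\in\{j-1,j\}$, put $x_a=v_a^Tv_a'$ and $\pi_a=v_a^TP_i^av_a'$. Then
$$\Big\langle\Pi_i\bigotimes_av_a,\bigotimes_av_a'\Big\rangle=\prod_ax_a-\prod_a(x_a-\pi_a).\tag{4.4}$$

All $x_a$ are bounded, and $|\pi_a|\le\omega^2$ by (b). At a free node, $|x_a|\le\mu+8\omega^2$, because $u^\zeta_{a,j}$ lies in the range of $P^a_\ell$ and has norm at most $2\omega$. If $a$ is the only free node, then also $|\pi_a|\le\omega^6$.

Expand (4.4). Terms with two or more factors $\pi_a$ are $O(\omega^4)$. In a term with exactly one, either that factor belongs to the only free node, or the term contains $x_a$ for some free node. Thus (4.4) is $O(\omega^2\mu+\omega^4)$. Summing over links and rounds gives
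$$X\le B_1k(\omega^2\mu+\omega^4),\qquad1\le B_1=O(N^2B).\tag{4.5}$$

Each $\tilde u_a^T\tilde u'_a$ is an average of $k$ independent centered Bernoulli variables. Hence $\mathbb E\,e^{x\mu}\le2Ne^{x^2/(8k)}$ for $x\ge0$. Choose $\omega=1/(20B_1)$. The bound (4.5) depends only on the keys, so (4.3) gives
$$\mathbb E_{\rm ref}\Big[\big(\mathbb E_U[W_U1_{E^\zeta}]\big)^2\Big]\le2Ne^{2B_1^2k\omega^4}\le2Ne^{k\omega^2/32}.\tag{4.6}$$

*Conclusion.* The event $H$ is determined by the observations and $u_{a_*}$. Therefore
$$\Pr(E^\zeta\cap H)=\mathbb E_{\rm ref}\big[1_H\,\mathbb E_U[W_U1_{E^\zeta}]\big].$$
Apply the Cauchy–Schwarz inequality with (4.2) and (4.6), and sum over $\zeta$, $a_*$ and $\ell$. The probability that $E_N$ fails is at most
$$N^2(3\sqrt R/\omega^3)^{NR}(4N5^R)^{1/2}e^{-3k\omega^2/64}.$$
This is at most $1/8$ once $k$ exceeds a constant times $\omega^{-2}NR\log(NR/\omega)$, which the hypothesis guarantees. ∎

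We can now state the main result. An algorithm works in *rounds* of at most $b$ evaluations each. Its queries and its output may be arbitrary measurable functions of the earlier answers and of a random seed. Queries need not lie in $\Omega$, and the output need not have been queried.

**Theorem 4.2.** *Let $1\le q\le p$. There are positive constants $L_0$, $c$ and $C$, depending only on $p$, with the following property. Let $b\ge1$ be an integer and let*
$$0<\epsilon_o^{(p+1)/p}\le\epsilon_f\le c.$$
*For every randomized algorithm that uses at most $c\mathcal N$ rounds of $b$ evaluations, there is a problem in $\mathcal P(p,L_0,1/10)$ on which its output fails (2.3) with probability at least $3/4$. In this problem the origin is feasible, $h$ is a polynomial of degree at most $q+1$, and*
$$n,m\le\epsilon_o^{-C}\,b\log(2b).$$

*Proof.* If the second term of (1.1) is the larger one, use the scaled problem. Give node $(j,i)$ the level $jK+\min\{i,K\}$, and give gate $j$ the level $jK$. Levels within a link differ by at most $q+1$. If the first term is larger, use the problem of Lemma 3.4 and give gate $j$ the level $j$.

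In both cases the last gate has a level $\ell_*$ with $c'\mathcal N\le\ell_*\le\epsilon_o^{-O(1)}$, for a constant $c'>0$. In the first case this follows from (3.4). Take $N=3\ell_*$.

A standard net argument gives $\Pr(\|Z\|>C_2\sqrt d)\le e^{-d}$ for some constant $C_2\ge1$. Take
$$D=\lceil400(q+2)^2/\eta^2\rceil,\qquad\sigma=\eta/(2C_2\sqrt d),$$
with $\eta=1$ when there are no links. Centering changes each product of keys by at most $(q+2)D^{-1/2}\le\eta/2$. Thus all tensors (4.1) are admissible with probability at least $7/8$.

The number $B=4C_2^2D/\eta^2$ does not depend on $k$ and is at most $\epsilon_o^{-O(1)}$. Taking the smallest $k$ allowed by Lemma 4.1 gives the stated dimensions.

A player of the game can simulate the algorithm. For each node, it names the corresponding blocks of $y$, $t$ and $\lambda$ in every query. The output is treated as one more round.

Consider first the constraints. A derivative of $g_T$ of order at most $q$ leaves at least one argument of each tensor contracted with a named vector. So does every derivative of $\lambda^Tg_T$. All these derivatives are therefore determined by the tensors $\Pi_\ell T$.

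For the objective in round $\ell$, the player treats $\chi(\hat t_j)$ and $\psi(\hat t_j)$ as identically zero at every gate of level at least $2\ell(q+1)$. The remaining terms involve only keys of level less than $(2\ell+1)(q+1)$, which it has received.

On the event of Lemma 4.1, every such gate satisfies
$$|\hat t_j|\le2\big(1/20+D^{-1/2}\big)\le1/5$$
at the queries of round $\ell$. This holds also outside $\Omega$, because the cutoff vanishes for $\|t_j\|\ge2$. The functions $\chi(\hat t_j)$ and $\psi(\hat t_j)$ then vanish near these queries. By induction on the rounds, the simulation agrees with the true run.

For small $c$, the output is produced in a round $\ell$ with $2\ell(q+1)\le\ell_*$, so it has $\hat t_M\le1/5$. By Lemmas 3.2–3.4, with probability at least $3/4$ the problem belongs to the class and the output fails (2.3). Averaging over the random problem gives one fixed problem with the required property. ∎

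**Corollary 4.3.** *Let $1\le q\le p$, $L\ge L_0$, $0<\delta\le1/10$ and $\epsilon_o^{(p+1)/p}\le\epsilon_f\le c$. The optimal worst-case number of evaluations needed to satisfy (2.3) on $\mathcal P(p,L,\delta)$, over all dimensions, is $\Theta(\mathcal N)$. This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$. When $\epsilon_o=\epsilon_f=\epsilon$, the number is*
$$\Theta\big(\epsilon^{-(p_*+1)/p_*}\big),\qquad p_*=\min\{p,\ q+\tfrac12\}.$$

*Proof.* Combine Theorems 2.1 and 4.2. At equal tolerances, the second term of (1.1) is $\epsilon^{-1-1/(q+1/2)}$. ∎

For the usual solver interface, $(q,p)=(1,2)$, the complexity is $\Theta(\epsilon_o^{-3/2}+\epsilon_o^{-4/3}\epsilon_f^{-1/3})$ for small tolerances with $\epsilon_f\ge\epsilon_o^{3/2}$, and quadratic constraints suffice for the lower bound. At $\epsilon_f=\epsilon_o^{3/2}$ this is $\epsilon_o^{-11/6}$, whereas individual constraint Hessians give $\epsilon_o^{-3/2}$.

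The natural second-order analogue of the bound in [4] would be $O(\epsilon_f^{-1}+\epsilon_o^{-3/2})$. No method with this interface attains it on our class with dimension-independent constants. This includes methods that use random multipliers, second-order corrections or several multiplier estimates per iteration.

## 5. Future research

When $p=q$, Theorems 2.2 and 4.2 determine the complexity for all small tolerances, up to an additive $\log(1/\epsilon_f)$. When $p>q$ and $\epsilon_f<\epsilon_o^{(p+1)/p}$, a gap remains. For Lagrangian Hessians and $\epsilon_f=\epsilon_o^2$, our results place the complexity between $\epsilon_o^{-11/6}$ and $\epsilon_o^{-2}$.

The hard problems use a general polytope, many constraints and degenerate active sets. It would be useful to know whether a box suffices, and how the complexity depends on the number of constraints. Finally, Algorithm 2.1 uses the constants $L$ and $\delta$, so a practical version would need adaptive rules for its radius and its penalty parameter.
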